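\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sols}{\mathcal{S}}
\newcommand{\lst}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Price of Significance in Leximax Cohort Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leximax solution gives absolute priority to the worst-off group, then to the second-worst-off group, and so on, however small the differences at stake. Henzinger, Peale, Reingold and Shen proposed \emph{significant} leximax solutions, which ignore small differences and therefore withstand noise. They stated that, for cohort selection with linear utilities, such solutions can be found in polynomial time. We show that the problem is NP-hard, and we determine how its complexity depends on the thresholds of significance. Suppose that there are $m$ groups, that differences of at most $\alpha$ must be ignored, and that differences above $\beta\ge 2\alpha$ must be respected. We give a randomized algorithm that runs in time $2^{O(m\alpha/\beta)}$, up to polynomial factors. The exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis, and unconditionally for algorithms that rely on a welfare-maximization oracle. The boundary of polynomial time thus lies at $\beta/\alpha=\Theta(m/\log m)$. The same bounds govern robustness itself: finding a solution that stays lexicographically fair to within $\beta$ under all noise of size $\delta$ has complexity $2^{\Theta(m\delta/\beta)}$. The algorithm extends to concave utilities and, when $\alpha$ exceeds the rounding error, to deterministic cohorts.
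\end{abstract}

\section{Introduction}

When a single committee or panel has to represent many groups, the \emph{leximax} (or leximin) objective compares two choices by the utility of the worst-off group, breaks ties by the second-worst-off group, and continues in this way. Utilities are usually estimates, however, and this comparison treats them as exact. A gain of $0.001$ for the worst-off group overrides any gain for everyone else.

Henzinger, Peale, Reingold and Shen~\cite{HPRS} looked for approximations of leximax with three aims: efficient computation, attention to significant differences only, and robustness to noise. Their notion of a significant solution meets the last two aims, and it appeared to meet the first as well. In this paper we show that the aims conflict, and we find the rate at which they can be traded against one another. We describe the notion in Section~\ref{sec:intro-def} and our results in Section~\ref{sec:intro-alg}.

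\subsection{Significant Approximations of Leximax Solutions}\label{sec:intro-def}

With $m$ groups, leximax can be viewed as an elimination contest with $m$ rounds. In round $i$, each remaining solution is scored by the utility of its $i$th worst-off group, and all but the leaders are eliminated. In the \emph{$(\alpha,\beta)$-significant} version of the contest, a solution that trails the leader by at most $\alpha$ must be kept, and a solution that trails by more than $\beta$ must be eliminated. In between, either decision is allowed. A solution is $(\alpha,\beta)$-significant if it can survive all $m$ rounds.

The case $\alpha=\beta=\epsilon$ is the $\epsilon$-significant recursive leximax of~\cite{HPRS}. The version with two thresholds is introduced there to describe what remains of this guarantee under noise. At the other extreme, $\alpha=0$ gives essentially the approximate lexicographic fairness of Diana et al.~\cite{Diana}. In general, $\beta$ measures the accuracy of a solution, and $\alpha$ measures how much noise it can absorb.

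\subsection{Algorithms and Hardness for Cohort Selection}\label{sec:intro-alg}

In cohort selection we choose a selection probability for each of $n$ candidates, and the utility of each group is linear in these probabilities. An exact leximax solution can be computed with $m$ linear programs. It is stated in~\cite[Section~4.2.1]{HPRS} that loosening these programs yields an $\epsilon$-significant solution. The loosened programs constrain sums of utilities, whereas the definition constrains individual ranks, and their output need not be significant (Example~\ref{ex:three}). Our main theorem shows that this cannot be repaired and gives the true complexity. Throughout, $\poly$ denotes a polynomial in the input length.

\begin{theorem}[Summary of Theorems~\ref{thm:alg}, \ref{thm:hard} and~\ref{thm:oracle}]\label{thm:main}
Let $r=\beta/\alpha$, and consider the problem of finding an $(\alpha,\beta)$-significant solution for $m$ groups.
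\begin{enumerate}
\item For cohort selection with linear utilities and $r\ge2$, there is a randomized algorithm with running time $2^{O(m/r)}\cdot\poly$.
\item The same problem is NP-hard for $r=1$, and more generally for $r=O(m^{1-c})$ with $c>0$. For $r=o(m/\log m)$ it cannot be solved in time $2^{o(m/r)}\cdot\poly$, unless the randomized Exponential Time Hypothesis fails.
\item For lotteries over outcomes that are accessed through a welfare-maximization oracle, and $r\ge2$, it suffices to make $2^{O(m/r)}\cdot\poly$ queries, and $2^{\Omega(m/r)}$ queries are necessary.
\end{enumerate}
\end{theorem}

The approximation is therefore exponentially harder than the exact objective that it approximates. The lower bounds come from the fact that insignificant losses add up. When one group falls a long way past many closely spaced groups, the sorted utility vector changes only slightly at each rank. The contest must ignore this loss, but it must reward any large gain that the loss buys. Significance can thus force a choice of which groups to sacrifice, and there is room for about $m/r$ independent choices of this kind.

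The matching algorithm is a randomized form of the classical filling procedure. It raises the utilities of all active groups together until they are blocked, samples one group from the dual solution, and freezes that group slightly below the current level. For any fixed rival solution, one run either matches the rival or significantly beats it with probability $2^{-O(m/r)}$. We repeat the run to build a list and then hold the contest on the list alone.

\subsection{Our Contributions}

Our results are as follows.
\begin{enumerate}
\item We give an algorithm for significant leximax solutions with running time $2^{O(m\alpha/\beta)}\cdot\poly$. It only solves maximin problems, so it applies to every convex class with concave utilities (Theorem~\ref{thm:alg}).
\item We obtain the same running time for deterministic cohorts of size exactly $k$, provided that $\alpha$ is at least of order $\sqrt{k\log m}$ (Corollary~\ref{cor:round}).
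\item We prove matching lower bounds, conditionally for linear utilities and unconditionally in the oracle model (Theorems~\ref{thm:hard} and~\ref{thm:oracle}).
\item We show that this cost is not peculiar to the definition of significance. It is already incurred by asking that approximate lexicographic fairness survive additive noise (Corollary~\ref{cor:noise}).
\end{enumerate}

\subsection{Related Work}

The definitions that we study, the cohort model and the noise model are all from~\cite{HPRS}, which builds on~\cite{Diana}. Our results do not affect the algorithm for exact leximax given there. The NP-hardness result of~\cite{HPRS} concerns integer solutions, while ours holds for fractional ones.

Later work has mostly concerned notions that relax leximax. Hartman et al.~\cite{Hartman23} extend the tradeoff notion of~\cite{HPRS} to multiplicative error. They also consider a fixed slack in every round, and set it aside because exact leximax solutions can violate it. Abernethy, Schapire and Syed~\cite{ASS} study when approximate filling converges to the exact solution. Hartman et al.~\cite{Hartman25} compute exact leximax lotteries with polynomially many calls to a welfare-maximization oracle. Theorem~\ref{thm:oracle} rules out such a reduction for significant solutions. We know of no earlier analysis of the complexity of significant solutions beyond the statement in~\cite{HPRS}.

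Sequential comparison with thresholds is studied in decision theory under the name of lexicographic semiorders~\cite{Tversky,MM}. Maximizing a single order statistic of linear functions is NP-hard, as is known from value-at-risk optimization~\cite{BR}. That fact does not settle our problem, since exact leximax also maximizes order statistics and is tractable.

Our algorithms use two standard tools from max-min fair network design: the formulation of leximax by prefix sums~\cite{OS}, and the use of dual variables to find blocked groups during filling~\cite{NP}. The plan of repeating a cheap random procedure with a small, explicit success probability follows Sch\"oning~\cite{Schoning}. Tradeoffs of a similar shape between time and approximation are known for independent set and related problems~\cite{Bansal}.

\section{The Significant Leximax Objective}

Let $\sols$ be a set of solutions and let $[m]$ index the groups. Group $g$ derives a bounded utility $u_g(S)$ from a solution $S$, and $u_{[i]}(S)$ denotes the $i$th smallest of these $m$ numbers. We often use the fact that sorting preserves coordinatewise inequalities. In particular, if each utility changes by at most $\delta$, then so does each $u_{[i]}$.

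\begin{definition}[$(\alpha,\beta)$-significant solutions~\cite{HPRS}]\label{def:sig}
Let $0\le\alpha\le\beta$. Consider sets $\sols=\sols_0\supseteq\sols_1\supseteq\dots\supseteq\sols_m$, and put $M_i=\sup_{Y\in\sols_{i-1}}u_{[i]}(Y)$. The sets form an \emph{$(\alpha,\beta)$-chain} if, for every $i\in[m]$,
\[
\{Y\in\sols_{i-1}: u_{[i]}(Y)\ge M_i-\alpha\}\ \subseteq\ \sols_i\ \subseteq\ \{Y\in\sols_{i-1}: u_{[i]}(Y)\ge M_i-\beta\}.
\]
A solution is \emph{$(\alpha,\beta)$-significant} if it belongs to $\sols_m$ for some such chain. It is \emph{$\epsilon$-significant} if it is $(\epsilon,\epsilon)$-significant.
\end{definition}

In~\cite[Section~3.3]{HPRS} this is phrased in terms of a slack in $[\alpha,\beta]$ for each round and each solution. The two forms agree: given a chain, assign slack $\beta$ to the members of $\sols_i$ and slack $\alpha$ to all other solutions.

We call an instance \emph{convex} if $\sols$ is a nonempty compact convex set and every $u_g$ is continuous and concave. Significant solutions then exist by compactness. The main example is \emph{cohort selection with linear utilities}. Here we are given a cohort size $k$ and rational values $v_{ig}\in[0,1]$, and
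\[
\sols=\Big\{x\in[0,1]^n:\sum_{i=1}^n x_i=k\Big\},\qquad u_g(x)=\sum_{i=1}^n v_{ig}x_i .
\]
The following two examples show why linear programming does not handle significance directly.

\begin{example}[Significant solutions do not form a convex set]\label{ex:three}
Take three candidates and three groups, with $k=1$ and $u_g(x)=x_g$. For $\alpha=\beta=\epsilon\in(0,1/3]$, the successive maxima are
\[
M_1=\tfrac13,\qquad M_2=\tfrac13+\tfrac{\epsilon}{2},\qquad M_3=\tfrac13+\tfrac{3\epsilon}{2}.
\]
Every $\epsilon$-significant solution therefore gives some group at least $1/3+\epsilon/2$. The uniform vector is not significant, although it is the average of the permutations of any significant solution. On the other hand, the uniform vector maximizes every prefix sum of the sorted utilities, so it is optimal for all of the loosened programs in~\cite{HPRS}.
\end{example}

\begin{example}[Insignificant losses add up]\label{ex:ladder}
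Let $h=m-3$. Suppose that $h+1$ groups have the constant utilities $0,\alpha,\dots,h\alpha$, and that the other two have utilities $h\alpha(1+z)$ and $h\alpha(1-z)$, where $z\in[-1,1]$. For $z=0$ and $z=1$, the sorted vectors are
\[
\alpha\cdot(0,1,2,\dots,h,h,h)\qquad\text{and}\qquad\alpha\cdot(0,0,1,\dots,h-1,h,2h).
\]
The first is optimal at every rank except the last. At those ranks the second trails by at most $\alpha$, so it reaches the last round and $M_m=2h\alpha$. Hence every $(\alpha,\beta)$-significant solution leaves one of two symmetric groups with utility at most $\beta$, although both could have had $(m-3)\alpha$.
\end{example}

What significance provides in return is robustness. The next lemma is proved in~\cite{HPRS} for $\alpha=\beta$, and the same argument works in general.

\begin{lemma}\label{lem:noise}
Suppose that $|u'_g(Y)-u_g(Y)|\le\delta\le\alpha/2$ for all $g$ and $Y$. A solution that is $(\alpha,\beta)$-significant for $u$ is $(\alpha-2\delta,\beta+2\delta)$-significant for $u'$.
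\end{lemma}

\begin{proof}
Keep the same chain. Each difference $M_i-u_{[i]}(Y)$ changes by at most $2\delta$.
\end{proof}

\section{Significant Solutions from a List}

Definition~\ref{def:sig} refers to the numbers $M_i$, which are maxima over nonconvex sets. In this section we show that they never have to be computed. It is enough to have a list that passes a pairwise test against every solution.

\begin{definition}[Answering a solution]\label{def:answer}
Let $a,b\ge0$. A solution $S$ \emph{$(a,b)$-answers} a solution $Y$ if there is an $\ell\in\{1,\dots,m+1\}$ such that
\begin{itemize}
\item $u_{[j]}(S)\ge u_{[j]}(Y)-b$ for all $j<\ell$, and
\item either $\ell=m+1$ or $u_{[\ell]}(S)>u_{[\ell]}(Y)+a$.
\end{itemize}
A list $(a,b)$-answers $Y$ if one of its members does.
\end{definition}

In words, $S$ keeps up with $Y$ until it either pulls significantly ahead or reaches the last rank. The next lemma holds for arbitrary classes of solutions.

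\begin{lemma}\label{lem:list}
Suppose that a finite list $\lst\subseteq\sols$ $(\alpha,b)$-answers every $Y\in\sols$. If $S$ is $(\alpha+b)$-significant within the class $\lst$, then $S$ is $(\alpha,\alpha+2b)$-significant within $\sols$.
\end{lemma}

\begin{proof}
Let $\lst=\lst_0\supseteq\dots\supseteq\lst_m\ni S$ be the chain for $\lst$ with slack $\alpha+b$, and let $\widehat M_i$ be its maxima. Starting from $\sols_0=\sols$, define
\[
M_i=\sup_{Y\in\sols_{i-1}}u_{[i]}(Y),\qquad
\sols_i=\lst_i\cup\{Y\in\sols_{i-1}:u_{[i]}(Y)\ge M_i-\alpha\}.
\]
These sets are nested, $S\in\sols_m$, and $M_i\ge\widehat M_i$. It suffices to prove that $M_i\le\widehat M_i+b$ for every $i$, because then each member of $\lst_i$ has $u_{[i]}\ge M_i-\alpha-2b$.

We first note that
\begin{equation}\label{eq:outside}
Y\in\sols_i\setminus\lst_i\quad\Longrightarrow\quad u_{[j]}(Y)\ge M_j-\alpha\ \text{ for all }j\le i .
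\end{equation}
Indeed, such a $Y$ satisfies $u_{[i]}(Y)\ge M_i-\alpha\ge\widehat M_i-\alpha-b$. If it belonged to $\lst_{i-1}$, it would therefore belong to $\lst_i$. So $Y\in\sols_{i-1}\setminus\lst_{i-1}$, and~\eqref{eq:outside} follows by induction.

Now fix $i$ and $Y\in\sols_{i-1}\setminus\lst_{i-1}$. Let $X\in\lst$ answer $Y$, with index $\ell$. For $j<\min\{\ell,i\}$, by~\eqref{eq:outside},
\[
u_{[j]}(X)\ge u_{[j]}(Y)-b\ge M_j-\alpha-b\ge\widehat M_j-\alpha-b .
\]
Hence $X\in\lst_{\min\{\ell,i\}-1}$. If $\ell<i$, then $\widehat M_\ell\ge u_{[\ell]}(X)>u_{[\ell]}(Y)+\alpha\ge M_\ell$, which is impossible. So $\ell\ge i$, and $u_{[i]}(Y)\le u_{[i]}(X)+b\le\widehat M_i+b$. Members of $\lst_{i-1}$ satisfy this bound too, and we conclude that $M_i\le\widehat M_i+b$.
\end{proof}

\section{Solutions via Randomized Filling}

Throughout this section the instance is convex and the utilities lie in $[0,R]$. For cohort selection we may take $R=k$.

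\subsection{What Prefix Sums Achieve}

We begin with the guarantee that the programs of~\cite{HPRS} do provide, if their slack is allowed to grow with the rank. Let $U_i=u_{[1]}+\dots+u_{[i]}$, which is a concave function.

\begin{proposition}\label{prop:prefix}
Let $\sols_0=\sols$, let $\Gamma_i$ be the maximum of $U_i$ over $\sols_{i-1}$, and let $\sols_i=\{Y\in\sols_{i-1}:U_i(Y)\ge\Gamma_i-i\alpha\}$. These convex sets form an $(\alpha,(2m-1)\alpha)$-chain.
\end{proposition}

\begin{proof}
On $\sols_{i-1}$, the function $U_{i-1}=U_i-u_{[i]}$ varies by at most $(i-1)\alpha$. So for $Y\in\sols_{i-1}$, the gaps $\Gamma_i-U_i(Y)$ and $M_i-u_{[i]}(Y)$ differ by at most $(i-1)\alpha$. Both inclusions in Definition~\ref{def:sig} follow.
\end{proof}

By Example~\ref{ex:ladder}, a ratio $\beta/\alpha$ below $m-3$ cannot be reached with convex sets that treat the groups symmetrically. We will break the symmetry at random.

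\subsection{Sampling the Group to Freeze}

Algorithm~\ref{alg:fill} maintains a set $F$ of frozen groups, each with a floor $f_g$. In each iteration it raises the remaining groups to the highest common level $t$. It then samples a group from a dual solution certifying that the current demands cannot all be exceeded. An unfrozen group is frozen just below $t$. A frozen group has its floor corrected downward, which is allowed once per group.

\begin{algorithm}[t]
\caption{\textsc{RandomFill}}\label{alg:fill}
\KwIn{A convex instance and a step size $w>0$.}
\KwOut{A list of at most $2m$ solutions.}
$F\gets\emptyset$\;
\While{$F\ne[m]$}{
 Find $S\in\sols$ maximizing $t=\min_{g\notin F}u_g(S)$ subject to $u_g(S)\ge f_g$ for all $g\in F$\;
 Add $S$ to the list\;
 Put $d_g=f_g$ for $g\in F$, and $d_g=t$ for $g\notin F$\;
 Find a distribution $\lambda$ on $[m]$ with $\sum_g\lambda_g\,(u_g(Y)-d_g)\le0$ for all $Y\in\sols$\;
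 Draw $g\sim\lambda$\;
 \uIf{$g\notin F$}{add $g$ to $F$ and set $f_g\gets t-w$\;}
 \uElseIf{$g$ has not been corrected}{draw $J\ge1$ with $\Pr[J=j]=2^{-j}$, set $f_g\gets f_g-Jw$, and mark $g$ as corrected\;}
 \Else{stop\;}
}
\end{algorithm}

The algorithm is well defined. Each optimization problem is feasible, because the previous solution satisfies the new floors. Moreover, $\max_{Y}\min_g(u_g(Y)-d_g)=0$, since $S$ attains at least $0$ and a positive value would contradict the maximality of $t$. The minimax theorem then provides $\lambda$. There are at most $2m$ iterations.

To see why the algorithm might work, fix a rival $Y$ and consider the first iteration. If $S$ does not already beat $Y$ by more than $a$, then every group receives at least $t-a$ under $Y$. A group drawn from $\lambda$ receives at most $t$ on average. By Markov's inequality, it receives more than $t+w$ with probability at most $a/w$. So we are unlikely to freeze a group that $Y$ treats much better, which suggests a success probability of about $(1-a/w)^m$.

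This argument does not extend directly to later iterations. Groups are frozen in the wrong order, and $Y$ may violate some of the floors. The following proof accounts for both effects with one potential.

\begin{lemma}\label{lem:run}
Fix $Y\in\sols$ and $a\ge0$. With probability at least $\exp(-4ma/w)$, the list produced by Algorithm~\ref{alg:fill} $(a,2w)$-answers $Y$.
\end{lemma}

\begin{proof}
Rescale so that $w=1$, and write $y_g=u_g(Y)$ and $y_{[j]}=u_{[j]}(Y)$. Say that the run \emph{succeeds} if its list $(a,2)$-answers $Y$. Call a state between two iterations \emph{good} if
\[
f_g\ge y_g-2\ \text{ for all }g\in F,\qquad\text{and}\qquad f_g\le y_g-\tfrac12\ \text{ for all corrected }g .
\]
With $x_+=\max\{x,0\}$, define the potential of a state by
\[
\Phi=4\Big(\sum_{g\in F}y_g-\sum_{j\le|F|}y_{[j]}\Big)+4a\,(m-|F|)+3\sum_{g\in F}\big(f_g+\tfrac12-y_g\big)_+ .
\]
All three terms are nonnegative. We claim that from a good state the run succeeds with probability at least $e^{-\Phi}$. The initial state is good and has $\Phi=4ma$, so the claim implies the lemma. We prove it by backward induction on the number of freezes and corrections made so far.

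If $F=[m]$, the last solution on the list satisfies $u_g\ge f_g\ge y_g-2$ for every $g$. It answers $Y$ with $\ell=m+1$.

Otherwise let $i=|F|+1$, and let $S,t,d,\lambda$ be as computed in the next iteration. Suppose first that $t>y_{[i]}+a$. Every group has $u_g(S)\ge\min\{y_g-2,t\}$, so $u_{[j]}(S)\ge y_{[j]}-2$ for $j<i$. Only the $i-1$ frozen groups can be below $t$, so $u_{[i]}(S)\ge t>y_{[i]}+a$. Thus $S$ answers $Y$ with $\ell=i$.

We may therefore assume that $t\le y_{[i]}+a$. Put $\Delta_g=y_g-d_g$. We will show that
\begin{equation}\label{eq:step}
\Pr[\text{success}\mid g\text{ is drawn}]\ \ge\ e^{-\Phi}\,(1-4\Delta_g).
\end{equation}
Since $\sum_g\lambda_g\Delta_g\le0$, averaging~\eqref{eq:step} over $g\sim\lambda$ proves the claim. The inequality is trivial when $\Delta_g\ge1/4$, and this includes every corrected group. Two cases remain, both with $\Delta_g<1/4$.

\medskip\noindent\emph{Case 1: $g\notin F$.}
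The new floor is $t-1=y_g-\Delta_g-1\ge y_g-2$, so the new state is good. Using $t\le y_{[i]}+a$, its potential $\Phi'$ satisfies
\[
\Phi'-\Phi=4\,(y_g-y_{[i]}-a)+3\big(-\Delta_g-\tfrac12\big)_+\ \le\ 4\Delta_g+3\big(-\Delta_g-\tfrac12\big)_+ .
\]
If $\Delta_g\ge-1/2$, then $e^{\Phi-\Phi'}\ge e^{-4\Delta_g}\ge1-4\Delta_g$. If $\Delta_g<-1/2$, then
\[
e^{\Phi-\Phi'}\ge e^{3/2}e^{-\Delta_g}\ge4(1-\Delta_g)\ge1-4\Delta_g .
\]
In both cases the induction hypothesis gives~\eqref{eq:step}.

\medskip\noindent\emph{Case 2: $g\in F$ and $g$ has not been corrected.}
Let $s=1/2-\Delta_g>0$, so that $g$ contributes $3s$ to the last term of $\Phi$. With probability at least $2^{-s-1}$ we draw $J=\lceil s\rceil$. The new value of $y_g-f_g$ is then $\Delta_g+\lceil s\rceil\in[1/2,3/2)$. So the new state is good and has potential $\Phi-3s$. By induction, the left side of~\eqref{eq:step} is at least $e^{-\Phi}$ times
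\[
2^{-s-1}e^{3s}\ \ge\ \tfrac12e^{2s}\ \ge\ 2+4(s-\ln2)\ \ge\ 4s-1\ =\ 1-4\Delta_g .
\]
The second inequality compares $\frac12e^{2s}$ with its tangent at $s=\ln 2$.
\end{proof}

Lemma~\ref{lem:list} requires a single list that answers all rivals at once. This costs only a polynomial factor.

\begin{lemma}\label{lem:all}
Let $a\ge0$, $b>0$ and $\eta\in(0,1)$. Run Algorithm~\ref{alg:fill} independently
\[
T=\Big\lceil e^{12ma/b+4}\big(m\ln(3mR/b+1)+\ln(1/\eta)\big)\Big\rceil
\]
times with $w=b/3$. With probability at least $1-\eta$, the union of the lists $(a,b)$-answers every $Y\in\sols$.
\end{lemma}

\begin{proof}
Let $\gamma=w/m$, and classify solutions by the vector $(\lfloor u_g(Y)/\gamma\rfloor)_{g\in[m]}$. There are at most $(3mR/b+1)^m$ nonempty classes. Fix a representative of each. A solution that $(a+\gamma,2w)$-answers a representative also $(a,2w+\gamma)$-answers its whole class, and $2w+\gamma\le b$.

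By Lemma~\ref{lem:run}, one run $(a+\gamma,2w)$-answers a given representative with probability at least $p=e^{-12ma/b-4}$. All $T$ runs fail to do so with probability at most $e^{-pT}$. A union bound over the classes completes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $r=\beta/\alpha\ge2$. In every convex instance, an $(\alpha,\beta)$-significant solution can be found with probability at least $1-\eta$ by solving
\[
2^{O(m/r)}\cdot O\big(m^2\log(2+mR/\beta)+m\log(1/\eta)\big)
\]
convex maximin problems or their duals. For cohort selection with linear utilities, the expected running time is $2^{O(m/r)}\cdot\poly\cdot\log(2/\eta)$.
\end{theorem}

\begin{proof}
Build a list $\lst$ by Lemma~\ref{lem:all} with $a=\alpha$ and $b=(\beta-\alpha)/2\ge\beta/4$. Carry out the $m$ rounds of elimination on $\lst$ with slack $\alpha+b$, and return any survivor. By Lemma~\ref{lem:list} it is $(\alpha,\beta)$-significant. We have $12ma/b\le48m/r$, and each run solves at most $4m$ problems.

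For linear utilities, $S$ and $t$ come from a linear program, and $\lambda$ consists of the optimal dual variables of the group constraints in $\max\{s: x\in\sols,\ u_g(x)\ge d_g+s\text{ for all }g\}$. The floors appear only on right-hand sides. By Cramer's rule, each iteration multiplies their common denominator by an integer whose length is polynomial in the input length. The draws of $J$ have constant expectation, so a run takes expected polynomial time.
\end{proof}

\subsection{Rounding to Deterministic Cohorts}

Rounding one significant distribution does not obviously give a cohort that is significant among cohorts, because the two contests have different participants. We can instead round the entire list.

\begin{corollary}\label{cor:round}
Consider the class of all cohorts of size exactly $k$, with linear utilities. If $\alpha\ge\sqrt{3k\ln(4m)}$ and $r=\beta/\alpha\ge4$, then an $(\alpha,\beta)$-significant cohort can be found with probability at least $1-\eta$ in expected time $2^{O(m/r)}\cdot\poly\cdot\log(2/\eta)$.
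\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:all} to the fractional instance with $a=2\alpha$ and $b=(\beta-3\alpha)/2\ge\beta/8$. For each $x$ on the list, dependent rounding~\cite{Srinivasan} samples a cohort of size $k$ with marginals $x$, and the Chernoff bounds hold for its weighted sums. Since the utilities lie in $[0,k]$, each one moves by more than $\alpha$ with probability at most $2e^{-\alpha^2/(3k)}\le1/(2m)$. Resample until no utility does, which takes at most two attempts in expectation.

The rounded list $(\alpha,b+\alpha)$-answers every fractional solution, and in particular every cohort. Apply Lemma~\ref{lem:list} to the class of cohorts, noting that $\alpha+2(b+\alpha)=\beta$.
\end{proof}

\section{Hardness of Significant Solutions}

We now show that the exponent in Theorem~\ref{thm:alg} cannot be improved. All of our lower bounds use one construction, which runs many copies of Example~\ref{ex:ladder} side by side.

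\subsection{The Ladder Construction}

Let $\alpha>0$, let $r\ge1$ be an integer, and put $\beta=r\alpha$ and $D=3\beta$. Take a formula with $N\ge1$ variables and $q\ge0$ clauses of three literals each, and let $B=N+q$. Suppose that each solution $S$ determines a vector $z=z(S)\in[-1,1]^N$. The \emph{value} of the $j$th variable is $z_j$, the value of its negation is $-z_j$, and $+1$ stands for true. We create four kinds of groups.
\begin{itemize}
\item For each variable $j$, there is a \emph{pair} of groups with utilities $4D+Dz_j$ and $4D-Dz_j$.
\item For each clause, there is a \emph{clause group} with utility $D(1+\sigma)$, where $\sigma$ is the sum of the values of its three literals.
\item For each $\ell\in\{0,1,\dots,12r\}$, there are $B$ \emph{ladder groups} with constant utility $\ell\alpha$. The highest of these has utility $4D$.
\item There may be any number of \emph{padding groups} with constant utility $5D$.
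\end{itemize}
Without padding there are $N+B(12r+2)\le15rB$ groups.

\begin{lemma}\label{lem:ladder}
Suppose that $z(S^*)\in\{-1,1\}^N$ is a satisfying assignment for some $S^*\in\sols$. If $S$ is $(\alpha,\beta)$-significant, then $|z_j(S)|\ge2/3$ for all $j$, and the signs of $z(S)$ satisfy the formula.

The same conclusion holds if $S$ is $(0,\beta)$-significant for the utilities $u'$ obtained from $u$ by adding $\alpha$ to every utility of the single solution $S^*$.
\end{lemma}

\begin{proof}
Let $p=B(12r+2)$. In any solution $Y$, the ladder groups, the clause groups and the lower member of each pair make up $p$ groups with utility at most $4D$. All other groups have utility at least $4D$. Therefore
\begin{equation}\label{eq:top}
u_{[p+1]}(Y)=4D+D\min_j|z_j(Y)| .
\end{equation}
Fix $i\le p$ and let $\ell=\lceil i/B\rceil-1\le12r+1$. We claim that
\begin{equation}\label{eq:low}
u_{[i]}(Y)\le\ell\alpha\ \text{ for all }Y\in\sols,\qquad\text{and}\qquad u_{[i]}(S^*)\ge(\ell-1)\alpha .
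\end{equation}
For $\ell\le12r$, the first bound holds because $(\ell+1)B\ge i$ ladder groups have utility at most $\ell\alpha$. For $\ell=12r+1$, it holds because $u_{[p]}\le4D$. All utilities of $S^*$ are nonnegative, which gives the second bound for $\ell\le1$. For $\ell\ge2$, the groups strictly below $(\ell-1)\alpha$ consist of $(\ell-1)B$ ladder groups and at most $B$ others. Since $\ell B<i$, the second bound follows.

Now consider any $(\alpha,\beta)$-chain with $S\in\sols_m$. By~\eqref{eq:low}, $S^*$ is kept in each of the first $p$ rounds. Hence $M_{p+1}\ge5D$, and we also have $M_1\ge u_{[1]}(S^*)\ge0$. It follows that
\[
u_{[p+1]}(S)\ge5D-\beta\qquad\text{and}\qquad u_{[1]}(S)\ge-\beta .
\]
By~\eqref{eq:top}, the first inequality gives $|z_j(S)|\ge2/3$ for all $j$. The second gives $\sigma\ge-4/3$ for every clause. A clause whose three literals all have negative values would have $\sigma\le-2$, so every clause is satisfied.

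Under $u'$, the bounds~\eqref{eq:low} show that $S^*$ is a leader in each of the first $p$ rounds. It is therefore kept in those rounds by every $(0,\beta)$-chain. If $S=S^*$ there is nothing to prove. Otherwise $u'(S)=u(S)$, and we obtain the same two inequalities.
\end{proof}

\subsection{Linear Utilities}

We use the randomized Exponential Time Hypothesis (rETH) in the form given by the sparsification lemma~\cite{IPZ,Dell}: no bounded-error randomized algorithm decides 3-SAT with $N$ variables and $q$ clauses in time $2^{o(N+q)}$.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha>0$ and a nondecreasing, polynomial-time computable function $r(m)$ with positive integer values. Consider the problem of finding an $(\alpha,r(m)\alpha)$-significant solution for cohort selection with linear utilities.
\begin{enumerate}
\item If $r(m)=O(m^{1-c})$ for some $c>0$, the problem is NP-hard. In particular, finding an $\epsilon$-significant solution is NP-hard for every fixed rational $\epsilon>0$.
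\item If $r(m)=o(m/\log m)$, then under rETH no randomized algorithm solves the problem with probability $2/3$ in time $2^{o(m/r(m))}\cdot\poly$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula, let $m$ be the least positive integer with $m\ge15B\,r(m)$. By minimality, $m-1<15B\,r(m-1)\le15B\,r(m)$, so $m/r(m)=15B$. Use the ladder construction with $r=r(m)$, padded to $m$ groups.

We realize it as a cohort selection instance. Let $Q=\lceil24D\rceil$ and $k=NQ$. There are $Q$ candidates of type $j$ for each $j\in[N]$, and $k$ candidates of type $0$. Let $X_j$ be the total selection probability of type $j$, and set $z_j=2X_j/Q-1$. Every $z\in[-1,1]^N$ arises in this way, because type $0$ can absorb the remaining probability. Each of the required utilities has the form $c_g+\sum_{j=1}^N a_{gj}X_j/Q$ with $|c_g|,|a_{gj}|\le6D$. Put $a_{g0}=0$, and give group $g$ the value
\[
\frac{c_g}{k}+\frac{a_{gj}+12D}{Q}\ \in[0,1]
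\]
for each candidate of type $j$. This produces the required utilities plus the common constant $12DN$, which has no effect on significance.

By Lemma~\ref{lem:ladder}, we can decide satisfiability by computing a significant solution and testing the signs of $z$. The instance can be built in time polynomial in $m$. In the first case, $m$ is polynomial in $B$. In the second case, $\log m=o(m/r(m))=o(B)$, so the assumed algorithm would decide 3-SAT in time $2^{o(B)}$.
\end{proof}

Together with Theorem~\ref{thm:alg}, this locates the boundary of tractability. Randomized polynomial time is achievable when $\beta/\alpha=\Omega(m/\log m)$, and under rETH it is not achievable when $\beta/\alpha=o(m/\log m)$.

\subsection{Lotteries and Welfare Oracles}

Suppose now that $\sols$ consists of the lotteries over a finite set of outcomes, such as the cohorts that meet some quotas, and that groups evaluate lotteries by expected utility. The outcomes have rational utilities in $[0,R]$ of known bit length. A \emph{welfare oracle} takes nonnegative weights on the groups. It returns an outcome of maximum weighted utility, together with its utility vector. An algorithm must output a lottery over outcomes that the oracle has returned. Here $\poly$ refers to $m$ and the bit lengths of the utilities and parameters.

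\begin{theorem}\label{thm:oracle}
For $r=\beta/\alpha\ge2$, an $(\alpha,\beta)$-significant lottery can be found with probability $2/3$ using $2^{O(m/r)}\cdot\poly$ queries. Conversely, let $r$ be an integer with $1\le r\le m/60$, and let $N=4\lfloor m/(60r)\rfloor$. Every algorithm that succeeds with probability $1/2$ makes at least $e^{N/128}/4$ queries in the worst case.
\end{theorem}

\begin{proof}
The problems in Algorithm~\ref{alg:fill} are linear programs with one column per outcome, and the welfare oracle is a separation oracle for their duals. The ellipsoid method therefore finds primal and dual optima with polynomially many queries~\cite{GLS}. The upper bound follows from Theorem~\ref{thm:alg}.

For the lower bound, use the ladder construction with $N$ variables and no clauses, padded to $m$ groups. The outcomes are all vectors in $\{-1,0,1\}^N$ with at most $N/4$ nonzero entries, which we call \emph{sparse}, together with one uniformly random $z^*\in\{-1,1\}^N$. The utilities are affine in $z$, so we let $z(S)$ be the mean of the lottery $S$. A lottery over sparse outcomes has $\|z(S)\|_1\le N/4$, and by Lemma~\ref{lem:ladder} it is not significant. A successful algorithm must therefore make the oracle return $z^*$.

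Each query maximizes some linear function $\langle c,z\rangle$. Let the oracle break ties by a fixed rule that favors sparse outcomes. Fix $c$, let $I$ contain $N/4$ coordinates with the largest $|c_j|$, and let $\tau=\min_{j\in I}|c_j|$. The best sparse outcome has value $\sum_{j\in I}|c_j|$. If $\tau=0$, then $z^*$ cannot do better. If $\tau>0$, it does better only if one of two events occurs:
\begin{itemize}
\item $z^*$ disagrees with the sign of $c$ on fewer than $N/16$ coordinates of $I$, or
\item $\sum_{j\notin I}c_jz_j^*>N\tau/8$.
\end{itemize}
By Hoeffding's inequality, these have probabilities at most $e^{-N/32}$ and $e^{-N/128}$.

Fix the algorithm's random choices and consider the first $T$ queries that it makes when $z^*$ is absent. The actual run follows this sequence until $z^*$ is returned. So $z^*$ is returned within $T$ queries with probability at most $2Te^{-N/128}$, and the bound follows.
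\end{proof}

\subsection{Approximations in the Presence of Noise}

One might hope to avoid these lower bounds by giving up significance and asking only for robustness. Call a solution \emph{$\delta$-robustly $\beta$-fair} if it is $(0,\beta)$-significant for every $u'$ that satisfies $|u'_g(Y)-u_g(Y)|\le\delta$ for all $g$ and $Y$. As in~\cite{HPRS}, the noise may depend on the solution. The guarantee required of each $u'$ is weak: it is implied by exact leximax, and by each of the $\beta$-tradeoff, $\beta$-recursive and $\beta$-significant notions of~\cite{HPRS}.

\begin{corollary}\label{cor:noise}
For cohort selection with linear utilities and $0<\delta\le\beta/6$, a $\delta$-robustly $\beta$-fair solution can be found in randomized time $2^{O(m\delta/\beta)}\cdot\poly$. The lower bounds of Theorems~\ref{thm:hard} and~\ref{thm:oracle} hold for this problem, with $\delta$ in place of $\alpha$ and $r=\beta/\delta$.
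\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:alg} to find a $(2\delta,\beta-2\delta)$-significant solution. The ratio of the two thresholds is at least $\beta/(3\delta)\ge2$, and Lemma~\ref{lem:noise} gives robustness. Conversely, with $\alpha=\delta$, a $\delta$-robustly $\beta$-fair solution satisfies the hypothesis of the second part of Lemma~\ref{lem:ladder}. The proofs of the lower bounds use only the conclusion of that lemma.
\end{proof}

\section{Discussion and Future Work}

Ignoring small differences makes leximax robust, but it also hides large losses to individual groups inside the sorted utility vector. The quantity $m\alpha/\beta$ counts how many such losses can be hidden, and we have shown that it determines the complexity of the problem. For a fixed accuracy $\beta$, solutions exist that tolerate noise of order $\beta$. Under rETH, polynomial-time algorithms can tolerate noise only of order $\beta\log m/m$.

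Several questions remain. Our algorithm is randomized, and our only deterministic polynomial-time guarantee is the ratio $2m-1$ of Proposition~\ref{prop:prefix}. Our bounds also leave a gap as $\beta/\alpha$ approaches $1$. For $\alpha=\beta$, one can enumerate the $m!$ orderings of the groups and solve linear programs for each, while the lower bound rules out time $2^{o(m)}$. In addition, the hard instances of Theorem~\ref{thm:hard} have thresholds that are small compared with the cohort size. It would be useful to settle the case in which $\alpha$ is a constant fraction of $k$.

Finally, Example~\ref{ex:ladder} raises a question about the definition itself. A notion of significance that tracks the identities of the groups as well as their ranks might keep the robustness without forcing unequal treatment of symmetric groups. By Corollary~\ref{cor:noise}, such a notion cannot be made tractable for larger noise while it still implies rank-by-rank fairness under solution-dependent noise. Models in which the noise affects only the candidate values $v_{ig}$ are a natural place to look.

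\end{document}
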